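\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,array,cite}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{Compass-Level Accuracy for Solid Formations in Two and Three Dimensions Without a Common Orientation or Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under actuation noise, displacement-based control holds $N$ agents that fill a region with a mean-square error per agent of order $\log N$ in the plane and of order one in space, but it needs a common orientation. This paper proves that the same accuracy is attainable without one. The target is any solid formation, meaning that it evenly fills a dilated copy of a bounded Lipschitz domain in $\R^d$, $d\in\{2,3\}$. Each single-integrator agent measures exactly the displacements of a bounded number of neighbors, in a frame that may rotate arbitrarily; only the handedness is shared. The controller is smooth and static, has gains bounded independently of $N$, and uses no communication. Its coefficients are computed offline from the target and the noise intensity. For every fixed intensity below a size-independent threshold and all large $N$, the nonlinear closed loop reaches the above accuracy, with the prescribed scale and no mirror ambiguity, from every initial configuration, in time $N^{2/d}$ up to logarithmic factors. In space, no static law with bounded gains has a smaller order of error. The construction stores auxiliary variables in small deformations of the formation and couples them skew-symmetrically to its curvature.
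\end{abstract}

\section{Introduction}
Formation control asks a group of agents to take and keep a prescribed shape using relative measurements \cite{survey}. If the agents share an orientation reference, which we call a compass, the displacement-based law solves the problem with linear dynamics, and its behavior in large groups is well understood. Suppose that $N$ agents fill a region of $\R^d$ and are perturbed by white noise of intensity $\sigma$. The time constant is then of order $N^{2/d}$, and the mean-square error per agent is of order $\sigma^2\log N$ for $d=2$ and $\sigma^2$ for $d=3$ \cite{bamieh,barooah}.

Several families of controllers dispense with the compass; see Table~\ref{tab}. Orientation alignment and estimation rebuild it by communication \cite{ohahn,leeahn}. Distance-based and element-based laws need no messages, but their guarantees are local except on special graphs \cite{krick,aranda,caoxie}. Complex and affine Laplacians give global convergence, but leave the scale, or a whole affine map, to be fixed by leaders \cite{lin14,lin16}. Zhao, Wu, and Garc\'ia de Marina \cite{source} recently obtained almost-global convergence to a planar shape and scale on any tree, with virtual phases hosted by the agents and one scalar message per edge direction. A convex version appeared in \cite{lifted}.

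These results concern convergence at a fixed $N$. They do not say how much accuracy a large group loses with the compass. It is observed in \cite{source} that convergence slows down as the group grows, and the use of the links outside the tree and the three-dimensional case are left open there. The loss is in fact severe. We show that, for a target that fills a planar region, the linearized error of that controller is of the order of $\sigma^2$ times the squared diameter, on every tree of short links. This raises the question of whether the loss comes from the tree or from the missing compass.

\begin{table*}
\centering
\caption{Representative controllers. The last row refers to solid targets; a dash means that we know of no such bound.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l*{6}{>{\centering\arraybackslash}p{2.05cm}}}
\hline
&\textbf{Displacement} \cite{bamieh}&\textbf{Orientation estimation} \cite{leeahn}&\textbf{Distance, element} \cite{krick,caoxie}&\textbf{Complex, affine} \cite{lin14,lin16}&\textbf{Virtual phases} \cite{source}&\textbf{This paper}\\
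\hline
\textbf{Compass}&Required&No&No&No&No&No\\
\textbf{States, messages}&None&Required&None&None&Required&None\\
\textbf{Graph}&Connected&Connected&Rigid&Multiply rooted&Any tree&All short links of a solid\\
\textbf{Scale}&Fixed&Fixed&Fixed&Set by leaders&Fixed&Fixed\\
\textbf{Convergence}&Global&Almost global&Local&Global&Almost global&Almost global; global with noise\\
\textbf{Error}$/\sigma^2$&$\log N$ (2-D), $1$ (3-D)&--&--&--&$\gtrsim N$ (2-D, linearized)&$\log N$ (2-D), $1$ (3-D)\\
\hline
\end{tabular}
\end{table*}

We prove that, for formations that fill a region, the missing compass costs only a constant factor in accuracy. The difficulty is that an agent without a compass cannot tell a gentle bending of the formation from a rotation. Feedback that is linear and leaves all affine images of the target at rest perceives only curvature, which is very small for such deformations. We let clusters of agents integrate this curvature, as in dynamic average consensus \cite{freeman}. The integrator states play the role of the hosted variables of \cite{source}, but they are written into the internal geometry of the clusters. Neighbors therefore read them by sensing, and no frame is needed to store them. A weak nonlinear term then steers the remaining affine map to a rotation.

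Several ingredients have precedents. Storing data in robot positions is known in distributed computing \cite{turing}, and local deformation gradients are the feedback variables of \cite{caoxie}. Our linear estimate borrows the stabilization and the interpolation argument used for the Stokes problem \cite{bp,verfurth}. The correction of the noise bias is a Gaussian deconvolution \cite{stefanski}, and the escape from saddles adapts the coupling of \cite{jin}.

The contributions are as follows. They concern single integrators with exact measurements and large solid targets (Assumption~\ref{as}).
\begin{itemize}
\item We construct a real, short-range, bounded matrix whose kernel consists of the affine functions of the target and whose semigroup obeys the decay and smoothing bounds of a graph Laplacian (Proposition~\ref{prop:semi}). It yields a static, communication-free law that converges almost globally, without noise, at an asymptotic rate of order $N^{-2/d}$ (Theorem~\ref{thm:det}).
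\item At a fixed, known, and sufficiently small noise level, the nonlinear closed loop attains the error $O(\sigma^2\log N)$ in the plane and $O(\sigma^2)$ in space, from every initial configuration (Theorem~\ref{thm:main}). This is the main result. We know of no earlier bound of this kind without a compass.
\item Lower bounds show that these are the orders achieved by the displacement-based law, that the order in space is optimal among static laws with bounded gains, and that the controller of \cite{source} is worse by a polynomial factor (Propositions~\ref{prop:compass} and~\ref{prop:tree}).
\end{itemize}

Section~\ref{sec:pre} collects the tools and Section~\ref{sec:prob} states the problem. Section~\ref{sec:geo} builds the linear part of the controller. Section~\ref{sec:ctrl} completes the design and analyzes it, Section~\ref{sec:cmp} gives the lower bounds, and Section~\ref{sec:end} concludes.

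\section{Preliminaries}\label{sec:pre}
Throughout, $d\in\{2,3\}$, $\Omega\subset\R^d$ is a bounded connected Lipschitz domain, possibly with holes, and $U$ is a translate of $L\Omega$ with $L$ large. The positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $\Omega$ and on the number $\rho$ of Assumption~\ref{as}. We write $\asymp$ for equality up to such constants. Vectors, configurations, and $d\times d$ matrices carry the Euclidean norm, and functions carry the $L^2$ norm. For operators, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The $L^q$ norm of a random variable is $\|\cdot\|_q$.

\subsection{Lipschitz Domains}
We use three standard facts.

\emph{(L1)} Let $0<\ell\le L$. A ball of radius $\ell$ centered in $U$ contains a ball of radius $c\ell$ inside $U$. If it is centered on $\partial U$, it contains such a ball outside $U$. Moreover, $U$ is a union of open sets $O_j$ of diameter at most $C\ell$, each star-shaped with respect to a ball of radius $c\ell$, and no point lies in more than $C$ of them. To see the last claim, take the closed balls $B_j\subset U$ of radius $c\ell$ centered on a grid of mesh $c\ell$. Let $O_j$ consist of the points $x$ with $\dist(x,B_j)<\ell$ and $\operatorname{conv}(\{x\}\cup B_j)\subset U$. These sets cover $U$ by the cone condition.

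\emph{(L2)} For $k\ge2$, the $k$th Neumann eigenvalue of $U$ is at least $ck^{2/d}/L^2$. Also, $\|f\|\le CL\|\nabla f\|$ if $f$ has mean zero or belongs to $H_0^1(U)$.

\emph{(L3)} Let $O$ be $U$ or one of the $O_j$. Every $f\in L^2(O)$ with mean zero equals $\dv y$ for some $y\in H_0^1(O)^d$ with $\|\nabla y\|\le C\|f\|$. This is Bogovski\u{\i}'s theorem \cite[Lem.~III.3.1, Thm.~III.3.1]{galdi}, whose constant is invariant under dilations.

The next lemma is Ne\v{c}as' inequality with a length scale. Divergences of matrix fields are taken by rows.

\begin{lem}\label{lem:necas}
For $f\in H^1(U;\mathbb C)$ and $0<\ell\le L$, let
$$[f]_\ell:=\sup_{0\ne y\in H_0^1(U;\mathbb C^{d\times d})}\frac{\left|\int_U\nabla f\cdot\dv y\right|}{\|\nabla y\|+\|y\|/\ell}.$$
Then $\|\nabla f\|\le C([f]_\ell+\|f\|/\ell)$ and $\min_{m\in\mathbb C^d}\|\nabla f-m\|\le C[f]_L$.
\end{lem}
\begin{proof}
Let $m_j$ be the mean of $\nabla f$ on $O_j$, and let $n^2:=\sum_j\|\nabla f-m_j\|_{O_j}^2$. By (L3), solve $\dv y_j=\overline{\nabla f-m_j}$ in $H_0^1(O_j)$, and put $y=\sum_jy_j$. Then $\int\nabla f\cdot\dv y=n^2$. Friedrichs' inequality on $O_j$ and the bounded overlap give $\|\nabla y\|+\|y\|/\ell\le Cn$. Hence $n\le C[f]_\ell$. Integrating $\nabla f$ by parts against a bump supported in $B_j$ gives
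$$\ell^{d/2}|m_j|\le C\big(\|\nabla f-m_j\|_{O_j}+\|f\|_{O_j}/\ell\big).$$
Squaring and summing proves the first claim. The second is the bound on $n$ for the single set $U$.
\end{proof}

\subsection{Gaussian Inequalities}
If $Z$ is a standard Gaussian vector and $\varphi$ is real and $1$-Lipschitz, then $\operatorname{Var}\varphi(Z)\le1$ and $\|\varphi(Z)-\Ex\varphi(Z)\|_q\le C_q$ for all $q<\infty$ \cite{blm}. Consequently, for a vector-valued Lipschitz map $\Phi$ and a linear map $\mathcal T$,
\begin{equation}\label{eq:gauss}
\big\|\,|\mathcal T(\Phi(Z)-\Ex\Phi(Z))|\,\big\|_q\le C_q\operatorname{Lip}(\Phi)\|\mathcal T\|_F .
\end{equation}
Indeed, the first inequality, applied to each row of $\mathcal T$, bounds the mean of this norm, and the second bounds its deviation from the mean.

\section{Problem Formulation}\label{sec:prob}
Consider $N$ agents with positions $p_i\in\R^d$ and dynamics
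\begin{equation}\label{eq:sde}
dp_i=u_i\,dt+\sigma\,dB_i,
\end{equation}
where the $B_i$ are independent standard Brownian motions in $\R^d$. We regard $p$ as an $N\times d$ array. Given a target configuration $z$, define
\begin{align*}
\mathcal S^*&:=\{(b+Qz_i)_{i\le N}:b\in\R^d,\ Q\in SO(d)\},\\
\err(t)&:=N^{-1}\,\Ex\dist(p(t),\mathcal S^*)^2 .
\end{align*}

\begin{assumption}[Solid target]\label{as}
The points $z_i$ lie in $U$, their mutual distances are at least $1$, and every point of $U$ is within distance $\rho$ of one of them.
\end{assumption}

No lattice structure is assumed. We choose the origin so that $\sum_iz_i=0$. Then $N\asymp L^d$ and $|z_i|\le CL$. A slab of width $\delta L\ge1$ contains at most $C\delta N$ of the points. Hence every set $I$ of at least $cN$ agents satisfies
\begin{equation}\label{eq:inertia}
\textstyle\sum_{i\in I}z_iz_i^\top\asymp NL^2I_d .
\end{equation}
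The sensing graph is fixed, with neighbor sets $\mathcal N_i=\{j\ne i:|z_i-z_j|\le r_s\}$. A static law $u_i=\kappa_i((p_j-p_i)_{j\in\mathcal N_i})$ is \emph{frame-free} if rotating all the arguments of $\kappa_i$ by $Q\in SO(d)$ rotates its value by $Q$. Put
$$g:=\log L\ \text{ if }d=2,\qquad g:=1\ \text{ if }d=3 .$$

\begin{problem}\label{prob}
Find a frame-free static law, with $r_s$ and the Lipschitz constant of $p\mapsto u$ bounded independently of $L$, such that $\err(t)\le C\sigma^2g$ for every $p(0)$ and all large $t$.
\end{problem}

\begin{rem}
The noise level is fixed while $L$ grows. Some links are then far from their target at almost every instant, so a linearization at $\mathcal S^*$ does not decide the problem. Moreover, a relative bias of the scale of order $\sigma^2$ would already give an error of order $\sigma^4L^2$.
\end{rem}

\section{Geometric Representation and Graph Condition}\label{sec:geo}
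This section treats one spatial coordinate, that is, a vector $v\in\R^N$. Let $\mathcal A$ be the span of $\mathbf 1_N$ and the columns of $z$, let $\mathcal H:=\mathcal A^\perp$, and let $P$ be the orthogonal projection onto $\mathcal H$. Spaces and linear maps are complexified when needed.

\subsection{Clusters and Hosted Variables}
Take a maximal $R$-separated set $\{o_a\}\subset U$ and divide $U$ into its Voronoi cells. The agents whose targets lie in the cell of $o_a$ form the cluster $\mathcal V_a$. Each cell lies within distance $R$ of $o_a$ and, by (L1), contains a ball of radius $cR$. Fix $R=R(\Omega,\rho)$ so large that each cluster has at least $d^2+d+1$ agents and the convex hull of their targets contains a unit ball of the cell. For affine functions, the Euclidean norm on $\{z_i:i\in\mathcal V_a\}$, the $L^2$ norm on the cell, and the $C^1$ norm on $B(o_a,6R)$ are then uniformly equivalent.

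Write $a\sim b$ if $|o_a-o_b|\le4R$, and call $a$ \emph{internal} if $B(o_a,3R)\subset U$. The graph condition is
$$r_s=6R .$$
Thus each agent has at most $C$ neighbors, and it senses its own cluster and the adjacent ones.

Let $f_a$ be the affine function that best fits the data $(z_i,v_i)_{i\in\mathcal V_a}$ in least squares. The residual $(v_i-f_a(z_i))_{i\in\mathcal V_a}$ lies in a fixed subspace of dimension at least $d^2$, in which we fix an orthonormal basis. If $a$ is internal, the first $d^2$ coordinates of the residual form the \emph{hosted variable} $x_a\in\R^{d\times d}$, and the others form a vector $r_a$. Otherwise $x_a:=0$, and $r_a$ contains all the coordinates.

Choose smooth functions $\chi_a\ge0$ supported in $B(o_a,2R)$, with $\sum_a\chi_a=1$ on $U$ and $\|\chi_a\|_{C^2}\le C$. On $U$, define
$$\hat f_v:=\sum_a\chi_af_a,\qquad \hat x_v:=\sum_a\chi_ax_a .$$
The field $\hat x_v$ has compact support in $U$. If $v\in\mathcal A$, then $\hat f_v$ is the corresponding affine function and $\hat x_v=0$.

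Define symmetric matrices $S,E$ and a skew-symmetric matrix $J$ by
\begin{align*}
v^\top Sv&:=\sum_{a\sim b}\Big(\sum_{i\in\mathcal V_a}|f_a(z_i)-f_b(z_i)|^2+|x_a-x_b|^2\Big)\\
&\qquad+\sum_a|r_a|^2,\\
v^\top Ev&:=v^\top Sv+\|\nabla\hat f_v\|^2,\\
w^\top Jv&:=\int_U\big(\nabla\hat f_w\cdot\dv\hat x_v-\nabla\hat f_v\cdot\dv\hat x_w\big).
\end{align*}
We write $\|\cdot\|_S$ and $\|\cdot\|_E$ for the associated seminorms. The linear part of the controller is
\begin{equation}\label{eq:M}
M:=S+J .
\end{equation}
The matrix $E$ is used only in the analysis. At long wavelengths, $\dot v=-Mv$ resembles the system
$$\partial_tx=\Delta x-\nabla^2f,\qquad \partial_tf=\dv\dv x .$$
So the hosted variables accumulate curvature and push it back.

\begin{lem}\label{lem:basic}
(i) $M_{ij}=0$ if $|z_i-z_j|>6R$, and $\|M\|+\|E\|\le C$. Both $M$ and $M^\top$ vanish on $\mathcal A$, so $M\mathcal H\subset\mathcal H$.

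(ii) For every $v$,
\begin{gather*}
\|\nabla^2\hat f_v\|+\|\nabla\hat x_v\|\le C\|v\|_S,\qquad \sum_a|\nabla f_a|^2\le C\|v\|_E^2,\\
c\|\hat f_v\|\le\|v\|\le C\big(\|\hat f_v\|+\|\hat x_v\|+\|v\|_S\big).
\end{gather*}

(iii) For $v\in\mathcal H$, $\|v\|\le CL(\min_m\|\nabla\hat f_v-m\|+\|v\|_S)$. The $k$th smallest eigenvalue $\lambda_k$ of the form $\|\cdot\|_E^2$ on $\mathcal H$ satisfies $\lambda_k\ge ck^{2/d}/L^2$.
\end{lem}
\begin{proof}
(i) Each form is a sum of bounded terms that involve two equal or adjacent clusters, and each cluster occurs in at most $C$ terms. If $v\in\mathcal A$, then $Sv=0$. Also $Jv=0$, because $\hat x_v=0$, $\nabla\hat f_v$ is constant, and $\hat x_w$ has compact support.

(ii) On the cell of $a$ we have $\hat f_v-f_a=\sum_{b\sim a}\chi_b(f_b-f_a)$ and $\hat x_v-x_a=\sum_{b\sim a}\chi_b(x_b-x_a)$. The squared $C^2$ norms of these differences sum over $a$ to at most $C\|v\|_S^2$. All the claims follow from this, the equivalence of norms, and the identity
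$$\|v\|^2=\sum_a\Big(\sum_{i\in\mathcal V_a}|f_a(z_i)|^2+|x_a|^2+|r_a|^2\Big).$$

(iii) Subtract from $v$ the element of $\mathcal A$ that has gradient $m$ and makes the mean of $\hat f_v$ zero. This does not decrease $\|v\|$, and it changes neither $\hat x_v$ nor $\|v\|_S$. Now (ii) and (L2) give the first claim, and hence $\lambda_1\ge c/L^2$.

If $\lambda_k$ exceeds a small constant, the last claim follows from $k\le N$. Otherwise, (ii) gives $\|v\|\le C\|(\hat f_v,\hat x_v)\|$ on the span of the first $k$ eigenvectors. The image of this span under $v\mapsto(\hat f_v,\hat x_v)$ therefore has dimension $k$ and Rayleigh quotients at most $C\lambda_k$. By (L2), $k\le C(1+(L^2\lambda_k)^{d/2})\le C(L^2\lambda_k)^{d/2}$.
\end{proof}

\subsection{Decay of the Linear Dynamics}
The dissipation $\|v\|_S^2$ does not contain the term $\|\nabla\hat f_v\|^2$ that a compass would provide. The skew coupling recovers it.

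\begin{proposition}\label{prop:res}
For every $\omega\in\R$ and every complex $v\in\mathcal H$,
\begin{equation}\label{eq:res}
|\omega|\|v\|^2+\|v\|_E^2\le C\|v\|\,\|(\ii\omega+M)v\| .
\end{equation}
\end{proposition}
\begin{proof}
Let $v\neq0$ and $v':=(\ii\omega+M)v$, and put
$$m:=\|v\|\|v'\|,\quad n:=\|\nabla\hat f_v\|,\quad \nu:=|\omega|\|v\|+\|v'\| .$$
By Lemma~\ref{lem:basic}(ii), $|v^*Jv|\le Cn\|v\|_S$. The real and imaginary parts of $v^*v'$ therefore give
\begin{equation}\label{eq:reim}
\|v\|_S^2\le m,\qquad |\omega|\|v\|^2\le m+Cn\sqrt m .
\end{equation}
It remains to prove that $n^2\le Cm$.

\emph{A test vector.} Let $y\in H_0^1(U;\mathbb C^{d\times d})$, extended by zero. Let $w$ be the vector with all $f_a=0$ and $r_a=0$ whose hosted variable $x_a$, for internal $a$, is the mean of $y$ on $B(o_a,6R)$. For every $a$,
$$\|y-x_a\|_{B(o_a,6R)}\le C\|\nabla y\|_{B(o_a,6R)} .$$
This is Poincar\'e's inequality. For non-internal $a$, it applies because $y$ vanishes on a ball of radius $c$ within $B(o_a,6R)$, by (L1). Summing over $a$ gives
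$$\|w\|\le C\|y\|,\qquad \|w\|_S+\|y-\hat x_w\|\le C\|\nabla y\| .$$
Since $\hat f_w=0$, an integration by parts yields
$$\int_U\nabla\hat f_v\cdot\dv y=-w^\top Jv-\int_U\nabla^2\hat f_v:(y-\hat x_w).$$
Substitute $Jv=v'-\ii\omega v-Sv$. The right-hand side is then at most $C(\nu\|y\|+\sqrt m\|\nabla y\|)$ in modulus. Hence $[\hat f_v]_\ell\le C(\ell\nu+\sqrt m)$.

\emph{Choice of the scale.} Lemmas~\ref{lem:necas} and~\ref{lem:basic} now give
\begin{align*}
n&\le C(\ell\nu+\sqrt m+\|v\|/\ell),\qquad 0<\ell\le L,\\
\|v\|/L&\le C(L\nu+\sqrt m).
\end{align*}
Take $\ell=\min\{L,(\|v\|/\nu)^{1/2}\}$, and use the second inequality if $\ell=L$. In both cases $n^2\le C(\nu\|v\|+m)$. By \eqref{eq:reim}, $n^2\le C(m+n\sqrt m)$, and so $n^2\le Cm$.
\end{proof}

\begin{proposition}\label{prop:semi}
We have $\ker M=\mathcal A$ and, for all $t\ge0$,
\begin{align}
\|E^{1/2}e^{-tM}P\|&\le C(1+t)^{-1/2}e^{-ct/L^2},\label{eq:s1}\\
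\|e^{-tM}P\|_F&\le C\sqrt N(1+t)^{-d/4}e^{-ct/L^2},\label{eq:s2}\\
\|E^{1/2}e^{-tM}P\|_F&\le C\sqrt N(1+t)^{-1/2-d/4}e^{-ct/L^2}.\label{eq:s3}
\end{align}
\end{proposition}
\begin{proof}
We work on $\mathcal H$. By \eqref{eq:res}, the inverse $G:=(\ii\omega+M)^{-1}$ exists, which also identifies the kernel. Let $s_k$ be the $k$th largest singular value of $G$. The span of the first $k$ left singular vectors contains a vector $v\ne0$ with $\|v\|_E^2\ge\lambda_k\|v\|^2$, and $\|G^{-1}v\|\le\|v\|/s_k$. Thus \eqref{eq:res} gives $s_k\le C/(|\omega|+\lambda_k)$. It also gives $\|E^{1/2}G\|^2\le Cs_1$. Since $d\le3$, Lemma~\ref{lem:basic}(iii) implies
\begin{equation}\label{eq:G}
\|E^{1/2}G\|\le C|\omega|^{-1/2},\qquad \|G\|_F\le C\sqrt N|\omega|^{d/4-1}.
\end{equation}
For $0\le b\le c(|\omega|+L^{-2})$ we have $b\|G\|\le1/2$. Hence $(\ii\omega-b+M)^{-1}=G(I-bG)^{-1}$ exists and satisfies \eqref{eq:G}. Since $M+M^\top\succeq0$, the whole spectrum of $-M$ lies to the left of the contour $\lambda=\ii\omega-c(|\omega|+L^{-2})$, $\omega\in\R$. Along this contour,
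$$e^{-tM}=\frac1{2\pi\ii}\int e^{t\lambda}(\lambda+M)^{-1}d\lambda .$$
Inserting \eqref{eq:G} proves \eqref{eq:s1} and \eqref{eq:s2} for $t\ge1$. For $t\le1$ they follow from $\|e^{-tM}\|\le1$. Their product at time $t/2$ gives \eqref{eq:s3}.
\end{proof}

\section{Controller Design and Convergence Analysis}\label{sec:ctrl}
\subsection{Formation Controller}
The matrix $M$ drives the agents to an affine image $p_i=b+Az_i$ of the target. The next potential is used to steer $A$ to $SO(d)$. Write $D(A):=\dist(A,SO(d))$.

\begin{lem}\label{lem:W}
There is a real-analytic $W:\R^{d\times d}\to\R$, with $W(QA)=W(A)$ for $Q\in SO(d)$, such that:

(i) $W\asymp D^2$, and $|\nabla W|\asymp D$ near $SO(d)$;

(ii) the critical points outside $SO(d)$, called saddles, form a compact set, and $\nabla^2W$ has a negative eigenvalue at each of them;

(iii) for some $K\succ0$ and some $\gamma$ with $|\gamma(k)|\le Ce^{-c|k|^2}$,
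$$\Psi(A):=-\nabla W(A)=-AK+\int_{\R^{d\times d}}e^{\ii\langle k,A\rangle}\gamma(k)\,dk .$$
\end{lem}
\begin{proof}
Write $A=(Y,a)$, where $a$ is the last column. Let $Y^\times$ be the cross product of the columns of $Y$ if $d=3$, and the rotation of $Y$ by $\pi/2$ if $d=2$. The function
$$V(A):=\tfrac14|Y^\top Y-I|^2+\tfrac12|a-Y^\times|^2$$
is left-invariant under $SO(d)$. In the coordinates $(Y,a-Y^\times)$, its critical points are given by $a=Y^\times$ and $Y(Y^\top Y-I)=0$. Those with $Y$ of full rank form $SO(d)$, where the Hessian is transversally positive definite. At the others, take unit vectors $w\in\ker Y$ and $n\perp\operatorname{range}Y$. Along $Y+tnw^\top$, the function is $\frac14(t^2-1)^2$ plus a constant, so the Hessian has a negative direction.

Since $|Y^\times|^2\le\frac12|Y^\top Y|^2$ for $d=3$, in both dimensions
$$\langle\nabla V,A\rangle\ge\tfrac78|Y^\top Y|^2-|Y|^2+|a-\tfrac d2Y^\times|^2,$$
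which is positive outside a ball. Let $\chi$ be a smooth, radial, nonincreasing cutoff that equals one on this ball. Put $W_0:=\chi V+(1-\chi)K_0|A|^2$, with $K_0>0$ so large that $K_0|A|^2\ge V$ where $\nabla\chi\ne0$. The radial derivative of $W_0$ is positive outside the ball, so $W_0$ has the same critical points as $V$.

Let $W_1$ be the convolution of $W_0$ with an isotropic Gaussian of small fixed variance. It is left-invariant, and its first two derivatives are uniformly close to those of $W_0$. Hence its critical points away from $SO(d)$ still have a negative direction. Near $SO(d)$, it depends only on the symmetric factor of the polar decomposition. As a function of this factor it has a single critical point $A_0$ near $I$, which is a nondegenerate minimum. This minimum is global, because $W_1$ is proper and has no other local minima. Then $W(A):=W_1(AA_0)-W_1(A_0)$ satisfies (i) and (ii). Claim (iii) and analyticity hold because $W_0-K_0|A|^2$ is smooth and compactly supported.
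\end{proof}

Let $F_ap\in\R^{d\times d}$ be the linear part of the least-squares affine fit of $(z_i,p_i)_{i\in\mathcal V_a}$. Its rows are the gradients $\nabla f_a$ for the columns of $p$. The proposed controller is
\begin{equation}\label{eq:law}
u_i=-\sum_{j\in\mathcal N_i}M_{ij}(p_j-p_i)+\frac{\epsilon}{L^2}\,\Psi_a(F_ap)\,h_i,\quad i\in\mathcal V_a .
\end{equation}
For $\sigma=0$ we take $\Psi_a=\Psi$ and $h_i=z_i$, and we call every cluster active. For $\sigma>0$ the matrix $F_ap$ fluctuates, and we choose $\Psi_a$ and $h_i$ to cancel the resulting bias.

Let $\eta$ be the stationary Gaussian process with columns in $\mathcal H$ that solves
\begin{equation}\label{eq:eta}
d\eta=-M\eta\,dt+\sigma P\,dB,
\end{equation}
with $\eta(0)$ independent of $B$. Its columns are independent, with covariance $\sigma^2\Sigma$, where $\Sigma:=\int_0^\infty e^{-tM}Pe^{-tM^\top}dt$. Proposition~\ref{prop:semi} gives
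\begin{equation}\label{eq:cov}
\begin{gathered}
\tr\Sigma\le CNg,\qquad \tr(E\Sigma)\le CN,\\
\|E^{1/2}\Sigma E^{1/2}\|\le C\log L .
\end{gathered}
\end{equation}
Let $\sigma^2\Sigma_a$ be the covariance of a row of $F_a\eta$. By \eqref{eq:cov} and Lemma~\ref{lem:basic}(ii), the average of $\tr\Sigma_a$ over the clusters is at most $C$. Call $a$ \emph{active} if $\tr\Sigma_a$ is at most twice this average. At least half of the clusters are active. For them, put
\begin{equation}\label{eq:Psia}
\begin{gathered}
\gamma_a(k):=e^{\sigma^2\tr(k\Sigma_ak^\top)/2}\gamma(k),\\
\Psi_a(A):=-AK+\int e^{\ii\langle k,A\rangle}\gamma_a(k)\,dk .
\end{gathered}
\end{equation}
Fix $\sigma_0\le1$ so small that $|\gamma_a(k)|\le Ce^{-c|k|^2}$ for all $\sigma\le\sigma_0$. Then the first two derivatives of $\Psi_a$ are bounded by $C$, and the formula for the Gaussian characteristic function gives
\begin{equation}\label{eq:unbiased}
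\Ex\Psi_a(A+F_a\eta)=\Psi(A)\qquad\text{for every }A .
\end{equation}
Finally, let $Z$ be the sum of $z_iz_i^\top$ over the agents of the active clusters. For these agents, put $h_i:=(z^\top z)Z^{-1}z_i$. The other agents omit the last term of \eqref{eq:law}. By \eqref{eq:inertia}, $|h_i|\le CL$. The law \eqref{eq:law} is thus smooth and has a global Lipschitz constant $C$ for $\epsilon\le1$.

\subsection{Convergence Analysis}
From now on, sums over $a$ run over the active clusters. Decompose
$$p_i=\bar p+Az_i+\xi_i,\qquad A:=p^\top z(z^\top z)^{-1},\quad \xi:=Pp,$$
where $\bar p$ is the centroid. Then $F_ap=A+F_a\xi$. Put $\mu:=\epsilon/L^2$, and let $\tau:=\mu t$ be the slow time. Define $w_a:=\sum_{i\in\mathcal V_a}h_iz_i^\top(z^\top z)^{-1}$, so that $\sum_aw_a=I$ and $|w_a|\le C/N$. For a family $X=(X_a)$ of matrices, let $\mathsf hX$ be the configuration with entries $X_ah_i$ on the active clusters and zero elsewhere. Then $\|\mathsf h\|\le CL$. By Lemma~\ref{lem:basic}(i), the closed loop is
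\begin{align}
dA&=(\Psi(A)+e)\,d\tau+d\beta,\label{eq:A}\\
d\xi&=\big(-M\xi+\mu P\mathsf h(\Psi_a(A+F_a\xi))_a\big)dt+\sigma P\,dB,\label{eq:xi}
\end{align}
where
$$e:=\sum_a\big(\Psi_a(A+F_a\xi)-\Psi(A)\big)w_a .$$
In slow time, $\beta:=\sigma B^\top z(z^\top z)^{-1}$ is a Brownian motion whose covariance is comparable to $s^2I$, where $s:=\sigma/\sqrt{\epsilon N}$.

The symbol $\mathsf k$ denotes a deterministic nonnegative kernel, possibly different at each occurrence, with
$$\int_0^\infty\mathsf k(\tau)e^\tau d\tau\le C\epsilon .$$
Convolutions are taken in slow time over $[0,\tau]$. Let $\epsilon$ be small. If $\zeta$ has columns in $\mathcal H$ and $d\zeta/dt=-M\zeta+\mu P\mathsf hX$, then Duhamel's formula and \eqref{eq:s1} give
\begin{equation}\label{eq:duh}
\|\zeta\|_E\le C\|\zeta(0)\|e^{-\tau}+\mathsf k*\|X\| .
\end{equation}
Here we used $\int_0^\infty\mu Lt^{-1/2}e^{(\mu-c/L^2)t}dt\le C\epsilon$. Also, by the Neumann series, for locally bounded nonnegative functions,
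\begin{equation}\label{eq:neu}
Y\le\varphi+\mathsf k*Y\quad\Longrightarrow\quad Y\le\varphi+\mathsf k*\varphi .
\end{equation}

\begin{thm}\label{thm:det}
There are $\epsilon,c,L_0>0$, depending only on $\Omega$ and $\rho$, with the following property. Let Assumption~\ref{as} hold with $L\ge L_0$, and let $\sigma=0$. Under \eqref{eq:law}, for almost every $p(0)$, we have $\dist(p(t),\mathcal S^*)=O(e^{-ct/L^2})$ as $t\to\infty$.
\end{thm}
\begin{proof}
Since $h_i=z_i$, the map $P\mathsf h$ annihilates the constant family $(\Psi(A))_a$. So \eqref{eq:duh} applies to $\xi$ with $\|X\|\le C\|\xi\|_E$, and \eqref{eq:neu} gives $\|\xi\|_E\le C\|\xi(0)\|e^{-\tau}$. Hence $|e|\le b(\tau):=b_0e^{-\tau}$ for some $b_0>0$.

The function $V(A,b):=W(A)+b^2$ is proper and analytic, and $dV/d\tau\le-\frac14(|\nabla W|+b)^2$. Both $|\nabla V|$ and the speed of $(A,b)$ are at most $2(|\nabla W|+b)$. A bounded curve along which an analytic function strictly decreases, at a rate at least a fixed multiple of the product of these two quantities, converges \cite{absil}. Thus $A$ has a limit, which is critical because $\int|\nabla W|^2d\tau<\infty$.

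The subspace $\xi=0$ is invariant, so at a saddle the linearization of \eqref{eq:A}--\eqref{eq:xi} has a positive eigenvalue. By the center-stable manifold theorem \cite{kelley}, the orbits that stay in a small neighborhood of this equilibrium lie in a submanifold of positive codimension. Countably many such neighborhoods cover the saddles, and the integer-time maps of the flow preserve null sets. Hence, as in \cite{source}, the limit is a saddle only for a null set of initial states. Otherwise it lies in $SO(d)$, and eventually $dW/d\tau\le-cW+b^2$. This gives the rate.
\end{proof}

We now state the main result, which solves Problem~\ref{prob}.

\begin{thm}\label{thm:main}
Let $d\in\{2,3\}$. There are $\sigma_0,\epsilon_0,L_0,C>0$, depending only on $\Omega$ and $\rho$, with the following property. Let $0<\sigma\le\sigma_0$, let Assumption~\ref{as} hold with $L\ge\max\{L_0,1/\sigma\}$, and apply \eqref{eq:law} and \eqref{eq:Psia} with $\epsilon=\epsilon_0/\log L$. Then, for every initial configuration $p(0)$,
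$$\err(t)\le\begin{cases}C\sigma^2\log N,&d=2,\\ C\sigma^2,&d=3,\end{cases}$$
for all $t\ge CL^2\log L\,\big(\log^2L+\log(1+\|p(0)\|)\big)$.
\end{thm}

The proof uses two lemmas. Put
\begin{gather*}
\zeta:=\xi-\eta,\qquad Y:=\|\zeta\|_E/\sqrt N,\qquad D:=D(A(\tau)),\\
\Delta:=\sigma\sqrt g/L,\qquad H:=L^2+\|p(0)\| .
\end{gather*}
The number $\epsilon_0\le1$ is fixed in the proof of Lemma~\ref{lem:escape}. Until then, no constant depends on it except $L_0$. For $L\ge L_0$, we have $\Delta\le L^{-3/4}$ and $L^{-3}\le s\le L^{-3/4}$.

For a deterministic matrix $A'$, let
$$X_a(A',\tau):=\Psi_a(A'+F_a\eta(\tau))-\Psi(A').$$
Let $\delta(\tau)$ be the $C^1$ norm, over all of $\R^{d\times d}$, of the function $A'\mapsto\sum_aX_a(A',\tau)w_a$. The supremum is needed because the actual $A$ depends on $\eta$.

\begin{lem}\label{lem:pert}
For every $q<\infty$, $\|\delta(\tau)\|_q\le C_q\Delta$. Moreover,
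\begin{equation}\label{eq:pert}
|e|+Y\le\theta+\mathsf k*D
\end{equation}
for a process $\theta\ge0$ with $\|\theta(\tau)\|_q\le C_q(\Delta+He^{-\tau})$.
\end{lem}
\begin{proof}
By \eqref{eq:Psia} and \eqref{eq:unbiased},
$$X_a(A')=-(F_a\eta)K+\int e^{\ii\langle k,A'\rangle}\big(\Phi_a^k-\Ex\Phi_a^k\big)dk,$$
where $\Phi_a^k:=\gamma_a(k)e^{\ii\langle k,F_a\eta\rangle}$. Write $\eta(\tau)$ as a linear image of a standard Gaussian vector. By \eqref{eq:cov} and Lemma~\ref{lem:basic}(ii), the family $(F_a\eta)_a$ is a $C\sigma\sqrt{\log L}$-Lipschitz function of this vector. The same holds for $(\Phi^k_a)_a$, with the extra factor $|k|e^{-c|k|^2}$. The matrix $A'$ enters only through a scalar of modulus one that is common to all clusters. Hence \eqref{eq:gauss} and Minkowski's inequality give, for every linear map $\mathcal T$,
\begin{equation}\label{eq:sup}
\Big\|\sup_{A'}|\mathcal TX(A')|\Big\|_q\le C_q\sigma\sqrt{\log L}\,\|\mathcal T\|_F .
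\end{equation}
The same bound holds for the derivatives in $A'$, which only add a factor $|k|$. The map $X\mapsto\sum_aX_aw_a$ has Frobenius norm at most $C/\sqrt N$. This proves the bound on $\delta$.

By \eqref{eq:eta} and \eqref{eq:xi}, $\zeta$ is driven by the family
$$\Psi_a(A+F_a\xi)=X_a(A)+\Psi(A)+O(|F_a\zeta|).$$
In Duhamel's formula, we bound the contribution of $X(A)$ to $Y$ by taking the supremum over $A'$ at each time. By \eqref{eq:sup} and \eqref{eq:s3}, the result has $L^q$ norm at most
\begin{multline*}
C_q\sigma\sqrt{\log L}\;\mu L\int_0^\infty(1+t)^{-1/2-d/4}e^{-ct/L^2}dt\\
\le C_q\sigma\sqrt{\log L}\;\epsilon g/L\le C_q\Delta .
\end{multline*}
By \eqref{eq:duh} and $|\Psi(A)|\le CD$, the other two terms contribute at most $\mathsf k*(D+Y)$. The initial state satisfies $\|\,\|\zeta(0)\|\,\|_q\le C_qH$. Now \eqref{eq:neu} bounds $Y$, and $|e|\le\delta+CY$ completes the proof.
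\end{proof}

The bound on $e$ may exceed the size $s$ of the noise in \eqref{eq:A}. It therefore does not prevent $e$ from holding $A$ at a saddle. To exclude this, we use that $e$ depends only weakly on the past of $A$. Fix $w_0>0$ smaller than the least value of $W$ at a saddle.

\begin{lem}\label{lem:escape}
If $\epsilon_0$ is small and $L_0$ is large, then $\mathbb P(W(A(\tau))\ge w_0)\le L^{-9}$ for all $\tau\ge\tau_*:=C(\log H+\log^2L)$.
\end{lem}
\begin{proof}
\emph{A priori bounds.} The function $\Psi(A)+AK$ is bounded. Hence variation of constants in \eqref{eq:A} gives
\begin{multline*}
D\le C+CHe^{-c\tau}+\int_0^\tau e^{-c(\tau-\tau')}|e(\tau')|\,d\tau'\\
+\Big|\int_0^\tau d\beta(\tau')\,e^{-(\tau-\tau')K}\Big| .
\end{multline*}
The last term has $L^q$ norm at most $C_qs$. Insert \eqref{eq:pert} and sum the Neumann series, now with the weight $e^{c\tau/2}$, where we may assume $c\le1$. Then use \eqref{eq:pert} once more. We obtain
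$$D\le C+\theta',\qquad |e|+Y+\delta\le C\epsilon+\theta',$$
where $\|\theta'(\tau)\|_q\le C_q(L^{-3/4}+He^{-c\tau})$.

Let $\mathcal I$ be a slow-time interval of length at most $\log^3L$ that starts after $C\log H$. We claim that, on an event $\mathcal K$ of probability at least $1-L^{-10}$,
\begin{equation}\label{eq:good}
D\le C,\quad |e|+Y+\delta\le C\epsilon,\quad |\beta-\beta(\min\mathcal I)|\le L^{-1/2}
\end{equation}
throughout $\mathcal I$. On a grid of real-time mesh $L^{-20}$, this follows with room to spare from Markov's inequality with a large $q$. On $\mathcal I$, the triple $(A,\zeta,\eta)$ has $L^q$ norm at most $C_qL^3$, and it solves an equation with $C$-Lipschitz drift and additive noise. Its oscillation between grid points thus has $L^q$ norm at most $C_qL^{-5}$, and the same is true of $\beta$. Since $D,e,Y,\delta$ are $C$-Lipschitz functions of the triple, a second union bound proves the claim.

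\emph{No long stay near a saddle.} Let $A_*$ be a saddle. We show that there are $r,C_*>0$, depending on $A_*$, with the following property. If $[\tau_1,\tau_1+T]\subset\mathcal I$ is a fixed interval with $T\ge C_*\log L$, then
\begin{equation}\label{eq:stay}
\mathbb P\big(\mathcal K,\ |A-A_*|\le r\text{ on }[\tau_1,\tau_1+T]\big)\le L^{-10}.
\end{equation}
Let $\Pi$ be the projection onto the negative eigenspaces of $\nabla^2W(A_*)$, and let $-b$ be the negative eigenvalue closest to zero. Take a unit matrix $\Xi$ in the range of $\Pi$. For a small constant $\kappa$, define the path
$$\phi_i:=\sigma^{-1}\Xi z_i\min\{(\tau-\tau_1)_+/\kappa,1\}.$$
Its Cameron--Martin norm is at most $C/(s\sqrt\kappa)$. Hence $B=B^\circ+y\phi$, where $y$ is a real Gaussian variable that is independent of $(B^\circ,\eta(0))$ and has standard deviation at least $cs$. Condition on $(B^\circ,\eta(0))$. Since $P\phi=0$, the process $\eta$ does not depend on $y$. Neither does the solution before $\tau_1$.

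Suppose that the event in \eqref{eq:stay} occurs for two values $y\ne y'$. Let $\alpha$ be the difference of the two matrices $A$, and let $m(\tau):=\sup_{[\tau_1,\tau]}|\alpha|$. By \eqref{eq:duh} and \eqref{eq:neu}, the two processes $\zeta$ differ by at most $C\epsilon m\sqrt N$ in $\|\cdot\|_E$. For fixed $\xi$, the derivative of $A'\mapsto\sum_a\Psi_a(A'+F_a\xi)w_a$ differs from $-\nabla^2W(A')$ by at most $\delta+CY\le C\epsilon$. Therefore
$$\frac{d\alpha}{d\tau}=-\nabla^2W(A_*)\alpha+\frac{y-y'}\kappa\,\Xi\,\mathbf 1_{[\tau_1,\tau_1+\kappa]}+O\big((r+\epsilon)m\big).$$
Choose $r$ small and $L_0$ large, so that the last term is at most $bm/14$.

For small $\kappa$, at the time $\tau_2:=\tau_1+\kappa$ we have $m\le2|y-y'|$ and $|\Pi\alpha|\ge|y-y'|/2$. After $\tau_2$, as long as $m\le7|\Pi\alpha|$,
$$\frac{d}{d\tau}|\alpha-\Pi\alpha|\le\frac b2|\Pi\alpha|\le\frac d{d\tau}|\Pi\alpha| .$$
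These inequalities give $m\le m(\tau_2)+2|\Pi\alpha|\le6|\Pi\alpha|$, so the condition persists up to $\tau_1+T$. Thus
$$2r\ge\tfrac12|y-y'|e^{b(T-\kappa)/2}.$$
The values of $y$ for which the event occurs lie in an interval of length $Ce^{-bT/2}$. Its probability is at most $CL^3e^{-bT/2}$, which proves \eqref{eq:stay}.

\emph{Descent.} Cover the saddles by finitely many balls $B(A_*,r/2)$, and let $T:=C_*\log L$ with the largest of their constants $C_*$. Let $r_0$ be smaller than all these radii $r/2$, and such that $W<w_0/2$ within distance $r_0$ of $SO(d)$. Take for $\mathcal I$ the union of $n$ consecutive intervals of length $T$ that ends at the given time $\tau$.

On $\mathcal K$, the process $\tilde A:=A-\beta+\beta(\min\mathcal I)$ satisfies $\tilde A'=-\nabla W(\tilde A)+\tilde e$ with $|\tilde e|\le C\epsilon$, where the prime denotes $d/d\tau$. Consequently
$$2\frac d{d\tau}W(\tilde A)=-|\nabla W(\tilde A)|^2-|\tilde A'|^2+|\tilde e|^2 .$$
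Since $0\le W(\tilde A)\le C$, on one of the $n$ intervals
$$\int\big(|\nabla W(\tilde A)|^2+|\tilde A'|^2\big)d\tau\le\frac Cn+C\epsilon^2T\le\frac{r_0^2}{4T}.$$
The last inequality holds for $n=\lceil C'T\rceil$ with $C'$ large and for $\epsilon_0$ small, because $\epsilon T=\epsilon_0C_*$. This fixes $\epsilon_0$, and the length of $\mathcal I$ is $O(\log^2L)$.

On that interval, $\tilde A$ moves by at most $r_0/2$, by the Cauchy--Schwarz inequality. It also passes through a point where $|\nabla W|\le r_0/(2T)$. For large $L$, both $\tilde A$ and $A$ therefore stay within $r_0$ of one critical point. By \eqref{eq:stay}, this point lies in $SO(d)$, except on an event of probability $CnL^{-10}$. In that case $W(\tilde A)<w_0/2$. This inequality persists until the end of $\mathcal I$, because $|\nabla W|\ge c>|\tilde e|$ on the level set $W=w_0/2$. Hence $W(A(\tau))<w_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
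Let $\varphi(\tau):=\Ex W(A(\tau))$. The Hessian of $W$ is bounded, so It\^o's formula gives
$$\varphi'\le-\tfrac12\Ex|\nabla W|^2+\tfrac12\Ex|e|^2+Cs^2 .$$
By Lemma~\ref{lem:W}, $|\nabla W|^2\ge cW-C\mathbf 1_{\{W\ge w_0\}}$. By \eqref{eq:pert}, the Cauchy--Schwarz inequality, and $D^2\le CW$,
\begin{equation}\label{eq:last}
\Ex(|e|^2+Y^2)\le C(\Delta^2+H^2e^{-2\tau})+\mathsf k*\varphi .
\end{equation}
Now that $\epsilon_0$ is fixed, $s^2\le C\Delta^2$. Also $\Delta^2\ge L^{-4}$, because $\sigma\ge1/L$. With Lemma~\ref{lem:escape}, we obtain
$$\varphi'\le-c\varphi+\mathsf k*\varphi+C\big(\Delta^2+H^2e^{-(\tau-\tau_*)_+}\big),$$
and $\varphi(0)\le CH^2$. Let $c':=\min\{c/4,1\}$ and
$$\bar\varphi:=C'\big(\Delta^2+H^2e^{-c'(\tau-\tau_*)_+}\big).$$
Then $\mathsf k*\bar\varphi\le C\epsilon\bar\varphi$. So $\bar\varphi$ is a strict supersolution when $C'$ and $L_0$ are large, and $\varphi\le\bar\varphi$. By \eqref{eq:last}, $\Ex(D^2+Y^2)\le C\Delta^2$ for all $\tau\ge\tau_*+C\log H$. This range contains the times in the statement.

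Finally, Lemma~\ref{lem:basic}(iii) gives $\|\zeta\|\le CL\sqrt NY$, so
$$\dist(p,\mathcal S^*)\le\|\eta\|+CL\sqrt N(Y+D).$$
By \eqref{eq:cov}, $\err(t)\le C\sigma^2g+CL^2\Delta^2\le C\sigma^2g$.
\end{proof}

\begin{rem}[Large noise]
For $\sigma>\sigma_0$, multiply the law designed for $\sigma_0$ by $\sigma^2/\sigma_0^2$. A change of time reduces the closed loop to the case $\sigma=\sigma_0$. Thus every fixed noise level can be handled with gains that do not grow with $N$.
\end{rem}

\subsection{Distributed Implementation in Local Frames}
Suppose that agent $i\in\mathcal V_a$ has the frame $Q_i(t)\in SO(d)$ and measures $Q_i^\top(p_j-p_i)$ for $j\in\mathcal N_i$. The weights $M_{ij}$ are real scalars, so the first term of \eqref{eq:law} can be evaluated in any frame. The agent senses its whole cluster, and the least-squares fit of its measurements has linear part $Q_i^\top F_ap$.

The invariance of $W$ gives $\gamma(Qk)=Q\gamma(k)$ for $Q\in SO(d)$, and $\tr(k\Sigma_ak^\top)$ is unchanged under $k\mapsto Qk$. Hence $\Psi_a(QA)=Q\Psi_a(A)$. Evaluating \eqref{eq:law} on the local measurements therefore returns $Q_i^\top u_i$, the required velocity in the local frame. Nothing is stored or transmitted, so $Q_i(t)$ may vary arbitrarily. The common handedness enters only through $Y^\times$ in Lemma~\ref{lem:W}.

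\section{Comparison With Other Controllers}\label{sec:cmp}
The results are asymptotic in $N$, so we compare controllers by lower bounds and report no simulations. Assumption~\ref{as} holds throughout, and $L$ is large.

\begin{proposition}\label{prop:compass}
(i) Let $\mathcal L$ be the Laplacian of the sensing graph. The displacement-based law $u=-\mathcal L(p-z)$ has slowest rate at most $C/L^2$, and $\liminf_{t\to\infty}\err(t)\ge c\sigma^2g$.

(ii) Every static law with Lipschitz constant $\Lambda$, with or without a compass, has $\err(t)\ge c\sigma^2/\Lambda$ for $t\ge1/\Lambda$.
\end{proposition}
\begin{proof}
In both parts we use $\dist(p,\mathcal S^*)\ge\|Pp\|$.

(i) For $k\le cN$, place in $U$ a family of $k$ tent functions of radius comparable to $Lk^{-1/d}$, with supports more than $r_s$ apart. By the min--max principle, the $k$th eigenvalue of $\mathcal L$ is at most $Ck^{2/d}/L^2$. Each centered coordinate has stationary covariance $\sigma^2\mathcal L^+/2$, and $P$ removes $d$ further dimensions. Hence the limit of $\Ex\|Pp\|^2$ is at least
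$$c\sigma^2L^2\sum_{d+2\le k\le cN}k^{-2/d}\ge c\sigma^2Ng .$$

(ii) Let $h:=1/(10\Lambda)$, and condition on $p(t-h)$. Then $p(t)$ is the sum of a deterministic configuration, $\sigma$ times the Brownian increment, and a remainder. By the inequalities of Gr\"onwall and Doob, the remainder has $L^2$ norm at most $2(e^{\Lambda h}-1)\sigma\sqrt{dNh}\le\frac14\sigma\sqrt{dNh}$. The projection by $P$ of the first two terms has $L^2$ norm at least $\sigma\sqrt{d(N-d-1)h}$.
\end{proof}

For the controller of \cite{source}, let $v$ and $a$ denote perturbations of the positions and of the phases. The Hessian of its potential at the target is
$$\mathcal Q(v,a)=k_p\sum_{(i,j)}|v_j-v_i-a_{j|i}(z_j-z_i)^\times|^2+k_\omega|A_\omega a|^2 .$$
The sum runs over the arcs from each non-leaf agent to its tree neighbors, and $A_\omega a$ lists differences of phases with a common host. The kernel consists of the infinitesimal rigid motions, with all phases shifted by the angle of rotation \cite[Prop.~2]{source}.

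\begin{proposition}\label{prop:tree}
Let $d=2$, and consider the controller of \cite{source} with fixed gains on any spanning tree of the sensing graph. Its slowest local rate is at most $C/N^2$. For its linearization at the target with the noise of \eqref{eq:sde}, the stationary mean-square error per agent, modulo infinitesimal rigid motions, is at least $c\sigma^2N$. Here $c,C$ also depend on the gains.
\end{proposition}
\begin{proof}
The degrees are bounded, so some edge $\{i,j\}$ splits the tree into two parts with at least $cN$ agents each. Rotate the part of $j$ infinitesimally about $z_i$ at unit rate, and shift by one the phases on its edges and on $\{i,j\}$. Only the phase differences hosted by $i$ change, so $\mathcal Q\le C$. Each part has moment of inertia at least $cN^2$ about any point. Hence the squared distance of this perturbation from the kernel is at least $cN^2$. The least positive eigenvalue thus satisfies $\lambda\le C/N^2$.

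Let $\varrho(v)$ be the distance from $v$ to the infinitesimal rigid motions. Since $|z_i-z_j|\ge1$, we have $|a|^2\le C(\|v\|^2+\mathcal Q)$. Applying this after subtracting an element of the kernel gives
\begin{equation}\label{eq:tree}
\dist((v,a),\ker\mathcal Q)^2\le C\big(\varrho(v)^2+\mathcal Q(v,a)\big).
\end{equation}
So the position part of a unit eigenvector for $\lambda$ has norm at least $c$. The coordinate of the state along this eigenvector then has stationary variance at least $c\sigma^2/\lambda\ge c\sigma^2N^2$. In stationarity, It\^o's formula for the squared distance to the kernel gives $\Ex\mathcal Q\le\sigma^2N$. Now \eqref{eq:tree} yields $\Ex\varrho^2\ge c\sigma^2N^2$.
\end{proof}

\section{Conclusion}\label{sec:end}
For large solid formations of single integrators under actuation noise, a static, communication-free law without a common orientation matches the accuracy of displacement-based control up to a constant factor, and its time scale up to logarithmic factors. In space, the error per agent does not grow with the number of agents. The links outside a spanning tree make this possible, since they let the formation carry its auxiliary variables in its own geometry.

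The result has limits. It does not cover thin formations or arbitrary connected graphs, and the number of neighbors is bounded but not small. The design is offline, assumes exact measurements, uses the value of $\sigma$, and does not prevent collisions. In the plane, the order $\log N$ is that of the displacement-based law, and we do not claim that it is a lower bound for every controller. Natural next steps are measurement noise, an unknown noise level, and the removal of the logarithms from the settling time.

\end{document}
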